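\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}

\title{Exact recovery of inhibition and dual condensation\\ for the linear Poisson likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear Poisson regression and Hawkes processes are often fitted with weights of either sign, by asking the intensity to be positive at the observed events only. The resulting convex objective suits dual solvers, and its negative weights are read as inhibition. Once inhibition silences the process, however, this objective is no longer the likelihood, and it is regarded as a biased approximation. We prove that its bias can be a single scalar, and give a necessary and sufficient condition for this. For a rectified intensity with positive mean input, the direction of the weights is recovered exactly under every design with convex support, and in a large class of Hawkes networks. The result extends to unknown threshold links. If the link vanishes like $z^\gamma$, the error after time $T$ has order $T^{-1/(1+\gamma)}$, which is optimal for $\gamma<1$, and its limit solves a linear program driven by a Poisson process. The mechanism is a condensation in the dual: with $n$ events and $d$ weights, exactly $d-1$ dual variables have order $n$. As consequences, the fitted model is feasible on an independent sample with limiting probability $2^{1-d}$, and Stochastic Dual Coordinate Ascent can need a number of passes of order $n$.
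\end{abstract}

\section{Introduction}

Counts and event times are commonly modeled by an intensity that is linear in a vector of features. Let $x(t)\in\R^d$, $d\ge2$, be the features at time $t$, with a constant coordinate $x^0=1$. Let $t_1<\dots<t_n$ be the events observed on $[0,T]$, and put $x_i=x(t_i)$. Bompaire, Ga\"iffas and Bacry \cite{BGB} fit such a model with the minimizer $w^*$ of
\begin{equation}\label{eq:primal}
P(w)=\psi^\top w-\frac1n\sum_{i=1}^n\log(w^\top x_i)+\frac\lambda2\|w\|^2,
\qquad \psi=\frac1n\int_0^Tx(t)\,dt,
\end{equation}
where $\lambda>0$, under the constraints $w^\top x_i>0$. They apply Stochastic Dual Coordinate Ascent (SDCA) \cite{SZ} to the dual objective
\[
D(\alpha)=\frac1n\sum_{i=1}^n(1+\log\alpha_i)-\frac\lambda2\|w(\alpha)\|^2,
\qquad w(\alpha)=\frac1\lambda\Big(\frac1n\sum_{i=1}^n\alpha_ix_i-\psi\Big),
\]
whose maximizer $\alpha^*$ satisfies
\begin{equation}\label{eq:kkt}
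\alpha_i^*=\frac1{{w^*}^\top x_i}
\qquad\text{and}\qquad
\psi+\lambda w^*=\frac1n\sum_{i=1}^n\alpha_i^*x_i.
\end{equation}

Only the events constrain $w$, so the weights may be negative. A main practical argument of \cite{BGB} is that these negative weights reveal inhibition. But strong inhibition silences the process. The objective $P$ integrates $w^\top x(t)$ rather than its positive part, so it is then misspecified, and it even rewards negative values.

This raises three questions. Does $w^*$ recover the true interactions? Do the dual variables ever reach order $n$, the size of the bounds that govern the rate in \cite{BGB} and are considered pessimistic there? How often is $w^*$ infeasible on test data? We answer them for the following models.

\begin{definition}
A \emph{threshold link} is a continuous function $\varphi:\R\to[0,\infty)$ that vanishes exactly on $(-\infty,0]$. A counting process $N$ follows a \emph{threshold model} with direction $\theta$, $\|\theta\|=1$, if $x(t)$ is predictable and $N$ has intensity $\varphi(Z(t))$, where $Z=\theta^\top x$. The model is \emph{rectified} if $\varphi(z)=Az_+$ for some $A>0$.
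\end{definition}

The direction carries the signs of the weights and all their ratios. We estimate it by $\hat\theta=w^*/\|w^*\|$, which does not use $\varphi$.

\paragraph{Related works.}
Dropping the positive part from the Hawkes compensator goes back at least to Lemonnier and Vayatis \cite{LV}. Bonnet, Martinez Herrera and Sangnier \cite{B21,B23} compute the exact rectified likelihood and find it numerically superior. They describe the behavior of the approximation under frequent silences as unclear, and a recent paper observes that it tends to overstate inhibition \cite{ELM}. The limit theorems of \cite{Ogata,DR} concern well-specified likelihoods. We know of no limit theorem for \eqref{eq:primal} when the intensity vanishes.

Recovery up to scale under a wrong link is classical for Gaussian designs, and more generally under a linearity condition on conditional expectations \cite{Brillinger,LD}. In the rectified case our sufficient conditions involve only the support of the design and the sign of the mean input.

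The dual objective is a penalized empirical likelihood \cite{Owen}. It is known that logarithmic moment problems can have singular solutions \cite{BL}, and that misspecified empirical likelihood can degenerate \cite{Schennach,GC}. Here the degeneracy is what makes the estimator consistent. Linear programs driven by Poisson processes arise in nonregular regression, for estimators that are linear programs by design \cite{Smith,Knight}. We borrow their point process method. We also use a counting argument from scenario optimization \cite{CG}.

\paragraph{Our contribution.}
Let $H=\theta^\perp$, let $\pi$ be the orthogonal projection on $H$, and let $Q_T=\frac1n\sum_i\delta_{x_i}$. We write $M[f]$ for the integral of $f$ against a measure $M$. The following inequality, proved in Section~\ref{pf:key}, explains the phenomenon.

\begin{proposition}\label{prop:key}
Let $\rho_T>0$ solve $\rho_T-\lambda/\rho_T=\theta^\top\psi$, and put $m_T=\pi(\psi-\rho_TQ_T[x/Z])$. Then $|\rho_T-(\theta^\top\psi)_+|\le\sqrt\lambda$, and almost surely
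\[
\hat\theta^\top m_T\le0
\qquad\text{and}\qquad
\hat\theta^\top x_i>0\quad\text{for all }i.
\]
\end{proposition}

The vector $m_T$ lies on the true threshold $H$, and the fitted hyperplane separates it from all the events. If the events approach $H$ on every side of $m_T$, the fitted hyperplane must approach $H$. We identify when this happens, and obtain the limit law of $\hat\theta$ and of the largest dual variables. For log-concave designs we also prove a finite sample bound of order $\sqrt{d\log T/T}$.

\paragraph{Outline.}
Section~\ref{sec:criterion} gives the recovery criterion in Theorem~\ref{th:criterion}. Section~\ref{sec:condensation} gives the limit law in Theorem~\ref{th:limit} and its consequence for SDCA in Theorem~\ref{th:sdca}. Section~\ref{sec:applications} treats Poisson regression and Hawkes processes. The proofs are gathered in Section~\ref{sec:proofs}.

\section{A criterion for exact recovery}\label{sec:criterion}

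Let $F$ be the law of $x(t)$ for $t$ uniform in $(0,1]$. We set $\varphi(z)/z=0$ for $z\le0$. Limits are taken as the integer $T$ tends to infinity.

\begin{assumption}\label{as:ergodic}
The pair $(x,N)$ is stationary and ergodic under the unit time shift, and $\lambda\to0$ almost surely. We have $F[\|x\|(1+\varphi(Z)/Z)]<\infty$, and $\supp F\cap\{Z>0\}$ spans $\R^d$.
\end{assumption}

The limits of $Q_T$, $\psi$, $\rho_T$ and $m_T$ are then
\[
Q=\frac{\varphi(Z)\,F}{F[\varphi(Z)]},\qquad
\bar\psi=\frac{F[x]}{F[\varphi(Z)]},\qquad
\rho=(\theta^\top\bar\psi)_+,\qquad
m=\pi\big(\bar\psi-\rho\,Q[x/Z]\big).
\]
Let $K$ be the closed convex cone generated by $\supp Q$.

\begin{theorem}\label{th:criterion}
Under Assumption~\ref{as:ergodic}, the following holds almost surely.
\begin{enumerate}
\item[(a)] If $m\notin K$, then $\liminf\|\hat\theta-\theta\|>0$.
\item[(b)] If $m\in K$ and $F[Z]\ne0$, then $\hat\theta\to\theta$ and $1/\|w^*\|\to\rho$. The same holds when $F[Z]=0$, provided $m$ is in the interior of $K\cap H$ relative to $H$.
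\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:criterion}. In a rectified model with true weights $w^\circ=A\theta$, $F[Z]>0$ and $m\in K$, the theorem gives
\begin{equation}\label{eq:rescale}
w^*\to\frac{F[Z_+]}{F[Z]}\,w^\circ
\qquad\text{and}\qquad
\frac{n\,w^*}{\int_0^T({w^*}^\top x(t))_+\,dt}\to w^\circ .
\end{equation}
The second limit follows from the first and the ergodic theorem. Thus inhibition is overstated by the same factor as excitation and the baseline, and one rescaling removes the whole bias.

When $F[Z]\ge0$ the projection in the definition of $m$ has no effect, and
\begin{equation}\label{eq:barycenter}
m=\frac{F[\omega(Z)\,x]}{F[\varphi(Z)]},
\qquad
\omega(z)=1-\frac{F[Z]}{F[\varphi(Z)]}\,\frac{\varphi(z)}z .
\end{equation}
If $\omega>0$, then $m$ is a positive multiple of a barycenter of the features. This holds in every rectified model with $F(Z<0)>0$, since then $\omega\ge F[Z_-]/F[Z_+]$. It holds for a link with $\varphi(z)\le Lz_+$ if $LF[Z]<F[\varphi(Z)]$, and for every link if $F[Z]=0$. In these cases a condition on the support suffices. An \emph{edge} of a convex set is a face of dimension one.

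\begin{proposition}\label{prop:geometry}
Let $S=\supp F$, and suppose that $F[Z]\ge0$ and $\omega>0$. Then $m\in K$ if $S$ is convex, or if $S$ is compact and contains every edge of $\conv S$. Conversely, if a compact set $S\subset\{x^0=1\}$ misses a point of such an edge, there is a rectified model with $\supp F=S$, $F[Z]>0$, $F(Z<0)>0$ and $m\notin K$.
\end{proposition}

This is proved in Section~\ref{pf:geometry}.

\section{Condensation of the dual variables}\label{sec:condensation}

The fluctuations of $\hat\theta$ are decided by the few events closest to the threshold. We need the features to have a density there.

\begin{assumption}\label{as:boundary}
We have $\varphi(z)\sim\kappa z^\gamma$ as $z\downarrow0$, with $\kappa,\gamma>0$, and
\begin{equation}\label{eq:tail}
Q\big[\|x\|^{2+\gamma}\one_{Z\le\delta}\big]\le C\delta^{1+\gamma}\qquad\text{for all }\delta>0 .
\end{equation}
Put $r_T=T^{1/(1+\gamma)}$. There is a finite nonzero measure $\nu$ on $H\cap\{x^0=1\}$, giving no mass to proper linear subspaces of $H$, such that for every $z>0$ and every bounded continuous $f$,
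\begin{equation}\label{eq:local}
\frac{r_T}T\int_0^Tf(x(t))\one_{0<r_TZ(t)\le z}\,dt\to z\,\nu[f]\qquad\text{in probability}.
\end{equation}
\end{assumption}

We say that $m$ is \emph{interior} if it lies in the interior, relative to $H$, of the closed convex cone generated by $\supp\nu$. This cone lies in $K\cap H$ by \eqref{eq:local}, so Theorem~\ref{th:criterion}(b) then applies. It also lies in $\{x^0\ge0\}$, so $m^0>0$.

Let $\Xi$ be a Poisson process on $(0,\infty)\times H$ with intensity $\kappa z^\gamma dz\,\nu(dx)$, and consider the linear program
\begin{equation}\label{eq:lp}
\min_{h\in H}\ m^\top h\qquad\text{subject to}\qquad z+h^\top x\ge0\quad\text{for all }(z,x)\in\Xi .
\end{equation}

\begin{theorem}\label{th:limit}
Suppose that Assumptions~\ref{as:ergodic} and~\ref{as:boundary} hold and that $m$ is interior. Almost surely, \eqref{eq:lp} has a unique solution $h_\infty$, with exactly $d-1$ active constraints and Lagrange multipliers $p_1\ge\dots\ge p_{d-1}>0$ of sum $m^0$. If $\alpha^*_{(1)}\ge\alpha^*_{(2)}\ge\cdots$ are the sorted dual variables, then
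\[
\Big(r_T(\hat\theta-\theta),\ \frac{\alpha^*_{(1)}}n,\dots,\frac{\alpha^*_{(d-1)}}n\Big)\to(h_\infty,p_1,\dots,p_{d-1})
\]
in distribution, while $\alpha^*_{(d)}=O_P(r_T)=o_P(n)$.
\end{theorem}

The proof is in Sections~\ref{pf:lemmas} and~\ref{pf:limit}. It shows that ordinary events contribute $\rho\,Q[x/Z]$ to the sum in \eqref{eq:kkt}. The remainder $m$, which is the error due to misspecification, is absorbed by $d-1$ events. In particular, the order $n$ of the bounds $\beta_i\ge\alpha_i^*$ of \cite{BGB} is attained on typical data with inhibition.

\subsection{Feasibility on test data}

The law of $h_\infty$ depends on the model, but the following limit does not.

\begin{corollary}\label{cor:test}
Under the assumptions of Theorem~\ref{th:limit}, observe an independent copy of the process on $[0,T]$. The probability that ${w^*}^\top x>0$ at all of its events tends to $2^{1-d}$.
\end{corollary}

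So the test log-likelihood is $-\infty$ with probability close to $1-2^{1-d}$, however large $T$ is, although $\hat\theta$ is consistent. The proof is in Section~\ref{pf:test}.

\subsection{A lower bound for Shifted SDCA}

At each iteration, the Shifted SDCA of \cite{BGB} draws an index $i$ uniformly and maximizes $D$ over $\alpha_i$, possibly under a bound $\alpha_i\le\beta_i$ that the starting point satisfies. Let $G_t=D(\alpha^*)-D(\alpha^{(t)})$. The experiments of \cite{BGB} use $\lambda=Q_T[\|x\|^2]/n$, which has order $1/T$.

\begin{theorem}\label{th:sdca}
Under the assumptions of Theorem~\ref{th:limit}, let $\lambda=O_P(1/T)$. Start from any point with $G_0=O_P(1)$ and $\max_i\alpha_i^{(0)}=o_P(n)$. Then, for every sequence $t=o(T^2)$,
\[
r_T\,G_t\to\infty\qquad\text{in probability}.
\]
If $F[Z]>0$, there are such starting points with uniformly bounded coordinates.
\end{theorem}

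The proof is in Section~\ref{pf:sdca}. In a rectified model, a dual gap of $n^{-1/2}$ thus costs at least of the order of $n$ passes. The guarantee of \cite{BGB} has the form $\E G_t\le(1-s/n)^tG_0$, and its authors ask whether $s$ can be improved under further assumptions on the data. Take $F[Z]>0$ and $t$ a large multiple of $T\log T/s$ in Theorem~\ref{th:sdca}. It follows that on these data no such guarantee, valid for all bounded starting points, can hold with $s\gg\log T/T$.

\section{Poisson regression and Hawkes processes}\label{sec:applications}

\subsection{Poisson regression with a threshold}

Let $\xi_1,\dots,\xi_T\in\R^{d-1}$ be independent and identically distributed, and put $x(t)=X_k=(1,\xi_k)$ on $(k-1,k]$. The counts $y_k=N((k-1,k])$ are conditionally Poisson with means $\varphi(\theta^\top X_k)$. Then \eqref{eq:primal} is the linear Poisson regression objective of \cite{BGB}, with the row $X_k$ repeated $y_k$ times.

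\begin{proposition}\label{prop:regression}
Let $\xi_1$ have a bounded density that is positive and continuous on an open convex set $\Omega$, vanishes outside $\Omega$, and decays faster than any polynomial. Suppose that $Z$ takes both signs on $\Omega$ and that $F[Z]\ge0$. Let $\varphi$ have polynomial growth, with $\varphi(z)\sim\kappa z^\gamma$ as $z\downarrow0$, and let $\lambda\to0$. Then Assumptions~\ref{as:ergodic} and~\ref{as:boundary} hold. Moreover $m$ is interior in each of the following cases:
\begin{enumerate}
\item[(a)] $\omega>0$, which includes every rectified model;
\item[(b)] $\Omega=\R^{d-1}$ and $F[Z]\,F[\varphi(Z)/Z]<F[\varphi(Z)]$, which includes every convex link.
\end{enumerate}
\end{proposition}

This is proved in Section~\ref{pf:regression}.

\begin{remark}
For $\varphi(z)=z_+^\gamma$ with $\gamma<1$, the rate $r_T$ is faster than $\sqrt T$ and cannot be improved, even if the link is known. This is the usual two-point argument for singular models \cite{IH}. Since $Z$ has a bounded density, adding $\delta$ to the intercept changes the law of the sample by a squared Hellinger distance of at most
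\[
T\,F\Big[\big(\sqrt{\varphi(Z+\delta)}-\sqrt{\varphi(Z)}\big)^2\Big]
\le CT\delta^{1+\gamma}\int_\R\big((z+1)_+^{\gamma/2}-z_+^{\gamma/2}\big)^2dz .
\]
The integral is finite. If $\delta$ is a small multiple of $1/r_T$, the two laws are within $1/2$ in total variation, while the two directions differ by order $\delta$. The estimator $\hat\theta$ reaches this rate without knowing $\gamma$.
\end{remark}

Recovery does not require $T$ to be much larger than $d$. Recall that a law is isotropic if it is centered with identity covariance.

\begin{theorem}\label{th:finite}
Let $d\ge3$, $T\ge2$, and let $\xi_1$ have an isotropic log-concave law. Consider a rectified model with $\varepsilon\le A\le1/\varepsilon$, $F[Z]\ge0$ and $F(Z<0)\ge\varepsilon$. There are $c,C>0$, depending only on $\varepsilon$, such that for any $0<\lambda\le c$,
\[
\|\hat\theta-\theta\|\le C\sqrt{\frac{d\log T}T}
\qquad\text{with probability at least }1-C\,\frac{d\log T}T .
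\]
\end{theorem}

The proof is in Section~\ref{pf:finite}.

\subsection{Hawkes processes with inhibition}

Consider $I$ nodes and a known decay $b>0$. Node $j$ has events $t^j_l$ and intensity
\[
\Big(\mu_j+\sum_{k=1}^Ia_{jk}\,g^k(t)\Big)_+,
\qquad g^k(t)=\sum_{t^k_l<t}b\,e^{-b(t-t^k_l)},
\]
with $\mu_j>0$ and $a_{jk}\in\R$. We assume that the process is stationary, that it is ergodic under the unit shift, and that its number of events in $[0,1]$ has all moments. The construction of \cite{BM} gives such a process when the matrix $(|a_{jk}|)$ has spectral radius less than one, but we do not need this bound. The initial value $g(0)$ is observed.

The objective splits over the nodes, so we study node $1$. Here $d=I+1$, $x=(1,g)$ and $w^\circ=(\mu_1,a_{11},\dots,a_{1I})$. Let $\mathcal I=\{j:a_{1j}<0\}$ be the set of nodes that inhibit node $1$.

\begin{theorem}\label{th:hawkes}
Let $\lambda\to0$ almost surely.
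\begin{enumerate}
\item[(a)] If $F(Z<0)>0$, then Assumptions~\ref{as:ergodic} and~\ref{as:boundary} hold with $\gamma=1$.
\item[(b)] Suppose that $\mathcal I\ne\emptyset$, that $F[Z]>0$, that $a_{jj}\ge0$ for $j\ne1$, and that
\[
\max(a_{jk},a_{kj})\ge0\qquad\text{for all }j\in\mathcal I\setminus\{1\},\ k\notin\mathcal I .
\]
Then $F(Z<0)>0$ and $m$ is interior. Hence \eqref{eq:rescale} holds, and the results of Section~\ref{sec:condensation} apply with $r_T=\sqrt T$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:hawkes}. The sign conditions in (b) hold for a single self-inhibiting node. They also hold at every inhibited node of a network in which no node inhibits itself and no two nodes inhibit each other.

\begin{remark}\label{rk:failure}
With several decays, which \cite{BGB} allows, the criterion can fail even when silences are rare. Let node $2$ be a Poisson process of rate $\varepsilon<1/3$, and use the decays $1$ and $2$. Up to scale, the features then include $Y_q(t)=\sum_{t^2_l<t}e^{-q(t-t^2_l)}$ for $q=1,2$. Let node $1$ have intensity $(1-3Y_1)_+$, so that $F[Z]>0$, and define $y$ by $y^\top x=Y_1/3-Y_2$.

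Since $Y_2\le Y_1^2$, we have $y^\top x\ge0$ on $K$. But $F[y^\top x]=-\varepsilon/6$, so $y^\top m<0$ and $m\notin K$. Moreover \eqref{eq:kkt} gives $y^\top(\psi+\lambda w^*)\ge0$, so $\liminf\lambda\|w^*\|>0$ and the estimator diverges.
\end{remark}

\section{Conclusion}

Whether the linear Poisson objective recovers inhibition is decided by the position of one vector $m$ relative to the cone of event features. When $m$ is interior, $d-1$ dual variables absorb the misspecification. This one fact accounts for the exact direction, the non-Gaussian limit, the infinite test loss and the slowness of uniformly sampled SDCA.

Our sufficient condition for Hawkes networks does not cover general mutual inhibition, self-inhibition at several nodes, or several decays. Theorem~\ref{th:criterion} is not tied to these restrictions, but Remark~\ref{rk:failure} shows that its answer can be negative. A limit law for growing $d$ remains open.

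\section{Proofs}\label{sec:proofs}

We write $Z_i=\theta^\top x_i$, and $K^*=\{y:y^\top x\ge0\text{ for all }x\in K\}$. The compensation formula gives $\E\sum_{i\le n}f(x_i)=T\,F[\varphi(Z)f]$ for $f\ge0$. Hence, almost surely, $Z_i>0$ and $x_i\in\supp Q$ for all $i$.

Under Assumption~\ref{as:ergodic}, the ergodic theorem gives almost surely $n/T\to F[\varphi(Z)]$, $\psi\to\bar\psi$, and $Q_T[f]\to Q[f]$ for each $Q$-integrable $f$. In particular $Q_T\to Q$ weakly, and the $x_i$ are dense in $\supp Q$.

\subsection{Proof of Proposition~\ref{prop:key}}\label{pf:key}

We have $\rho_T=\frac12\big(\theta^\top\psi+\sqrt{(\theta^\top\psi)^2+4\lambda}\big)$, which gives the first bound. The point $\theta/\rho_T$ is feasible, and
\[
\nabla P(\theta/\rho_T)=\psi-\rho_TQ_T[x/Z]+\lambda\theta/\rho_T .
\]
By the definition of $\rho_T$ this vector is orthogonal to $\theta$, so it equals its projection $m_T$. Convexity gives $m_T^\top w^*=m_T^\top(w^*-\theta/\rho_T)\le P(w^*)-P(\theta/\rho_T)\le0$. The last claim is the feasibility of $w^*$. \qed

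\subsection{Proof of Theorem~\ref{th:criterion}}\label{pf:criterion}

For a unit vector $u$, put $\rho_u=(u^\top\bar\psi)_+$ and $\sigma_u=(u^\top\bar\psi)_-$. Since $\theta^\top Q[x/Z]=1$,
\begin{equation}\label{eq:m}
m=\bar\psi+\sigma_\theta\theta-\rho\,Q[x/Z].
\end{equation}
Put $\hat\rho=1/\|w^*\|$ and $\hat\sigma=\lambda\|w^*\|$. Then \eqref{eq:kkt} reads
\begin{equation}\label{eq:kkt2}
\psi+\hat\sigma\hat\theta=\hat\rho\,Q_T\big[x/\hat\theta^\top x\big].
\end{equation}
In particular $\hat\rho-\hat\sigma=\hat\theta^\top\psi$, while $\hat\rho\hat\sigma=\lambda\to0$. Fix an outcome for which the ergodic limits hold, and a subsequence along which $\hat\theta\to u$. Then $\hat\rho\to\rho_u$ and $\hat\sigma\to\sigma_u$. Also $u^\top x_i\ge0$ for all $i$, so $u\in K^*$.

Write $U=u^\top x$. Let $y\in K^*$ and $\eta>0$. Eventually $\hat\theta^\top x\le U+\eta\|x\|$ for all $x$, and the function $y^\top x/(U+\eta\|x\|)$ is bounded and continuous on $\supp Q$. Multiply \eqref{eq:kkt2} by $y$, pass to the limit, and let $\eta\downarrow0$. With the conventions $0/0=0\cdot\infty=0$, we obtain
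\begin{equation}\label{eq:limitkkt}
y^\top(\bar\psi+\sigma_uu)\ge\rho_u\,Q[y^\top x/U]\qquad\text{for all }y\in K^*.
\end{equation}
If $u=\theta$, then \eqref{eq:m} and \eqref{eq:limitkkt} give $m\in K^{**}=K$. This proves (a).

Now let $m\in K$ and $c=u^\top\theta$. The inequality $u^\top m\ge0$, and \eqref{eq:limitkkt} with $y=\theta$, read
\[
\rho_u-\sigma_u+c\,\sigma_\theta\ge\rho\,Q[U/Z]
\qquad\text{and}\qquad
\rho-\sigma_\theta+c\,\sigma_u\ge\rho_u\,Q[Z/U].
\]
Both integrals are positive, the first because $\supp Q$ spans $\R^d$. Recall that $\rho_u\sigma_u=0$.

If $F[Z]>0$, then $\rho>0=\sigma_\theta$, and the first inequality gives $\rho_u>0=\sigma_u$. The product of the two inequalities is then $Q[U/Z]\,Q[Z/U]\le1$. This is the equality case of the Cauchy--Schwarz inequality, so $U/Z$ is $Q$-almost surely constant and $u=\theta$.

If $F[Z]<0$, then $\rho=0<\sigma_\theta$. The second inequality gives $c\,\sigma_u\ge\sigma_\theta>0$, so $c>0$ and $\rho_u=0$. The first gives $c\,\sigma_\theta\ge\sigma_u$. Hence $c=1$ and $u=\theta$.

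If $F[Z]=0$, then $\rho=\sigma_\theta=0$, and the second inequality forces $\rho_u=0$. Thus $u^\top m=u^\top\bar\psi\le0$. By assumption, $u^\top x\ge0$ for all $x$ in a neighborhood of $m$ in $H$. So $u$ is orthogonal to $H$, and $u=\theta$ because $-\theta\notin K^*$.

Every limit point of $\hat\theta$ is therefore $\theta$. It follows that $\hat\rho\to\rho$ and $\hat\sigma\to\sigma_\theta$. \qed

\subsection{Proof of Proposition~\ref{prop:geometry}}\label{pf:geometry}

Let $C=\conv S$, which is closed in both cases. By \eqref{eq:barycenter}, $m$ is a positive multiple of a point $\bar x\in C\cap H$. The segment from $\bar x$ to a point of $C\cap\{Z>0\}$ shows that $\bar x$ is a limit of points of this set. It is thus enough to prove that $C\cap\{Z>0\}\subset K$. Since $S\cap\{Z>0\}\subset\supp Q$, this is clear when $S$ is convex.

In the compact case, let $\delta>0$ and let $p$ be an extreme point of $C\cap\{Z\ge\delta\}$. The smallest face of $C$ containing $p$ has dimension at most one. Otherwise $p$ could move both ways in that face along a line on which $Z$ is constant. Hence $p\in S$, and so $C\cap\{Z\ge\delta\}\subset K$.

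For the converse, let $p\notin S$ lie on an edge with endpoints $p_\pm$. The endpoints are extreme in $C$, so they belong to $S$. Choose $\theta$ with $Z(p_-)<Z(p)=0<Z(p_+)$. The cone $K$ depends only on $S$ and $\theta$.

If $p$ were in $K$, it would be a convex combination of points of $S\cap\{Z\ge0\}$. These points would lie on the edge and satisfy $Z=0$, so they would equal $p$. Hence $p\notin K$. Now take a law $F_0$ with support $\{p_-,p_+\}$ and $F_0[Z]>0$, and a law $F_1$ with support $S$. For $F=(1-\eta)F_0+\eta F_1$, the vector $m$ tends to a positive multiple of $p$ as $\eta\downarrow0$. Since $K$ is closed, $m\notin K$ for small $\eta$. \qed

\subsection{The limiting linear program}\label{pf:lemmas}

Put $z_i=r_TZ_i$, $\Xi_T=\sum_i\delta_{(z_i,x_i)}$ and $W_R=\{(z,x):0\le z\le R\|x\|\}$. The first lemma follows the compensator method of Brown \cite{Brown}.

\begin{lemma}\label{lem:poisson}
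Almost surely $\Xi$ has finitely many points in each $W_R$. For every bounded continuous $f\ge0$ supported in some $W_R$, $\Xi_T[f]\to\Xi[f]$ in distribution.
\end{lemma}

\begin{proof}
First let $f$ have compact support. Put $f_t=f(r_TZ(t),x(t))$ and $B_t=\int_0^t(1-e^{-f_s})\varphi(Z(s))\,ds$. By \eqref{eq:local}, the measures $\frac{r_T}T\int_0^T\delta_{(r_TZ(t),x(t))}\one_{Z(t)>0}\,dt$ converge vaguely in probability to $dz\,\nu(dx)$. Also $(T/r_T)\varphi(z/r_T)\to\kappa z^\gamma$ uniformly for bounded $z\ge0$. Hence
\[
B_T\to B=\iint(1-e^{-f(z,x)})\,\kappa z^\gamma dz\,\nu(dx)\qquad\text{in probability}.
\]
The process $\exp(B_t-\int_0^tf_s\,dN_s)$ is a local martingale. Stopped when $B_t$ reaches $B+1$, it is bounded and has mean one. The probability of stopping before $T$ tends to zero. Therefore $\E e^{-\Xi_T[f]}\to e^{-B}=\E e^{-\Xi[f]}$, which proves vague convergence in distribution.

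By \eqref{eq:tail}, the expected number of points of $\Xi_T$ in $W_R$ with $2^k\le\|x\|<2^{k+1}$ is at most
\[
CT\,2^{-k(2+\gamma)}\big(R\,2^{k+1}/r_T\big)^{1+\gamma}=C_R2^{-k}.
\]
So the expected number with $\|x\|>M$ is $O(1/M)$, uniformly in $T$. By Fatou's lemma the same holds for $\Xi$. Truncating $f$ at $\|x\|=M$ and letting $M\to\infty$ proves both claims.
\end{proof}

The marks $x$ of $\Xi$ are independent with law proportional to $\nu$, and are independent of the heights $z$. They are dense in $\supp\nu$. Since $m$ is interior, almost surely
\begin{equation}\label{eq:recession}
\text{no unit vector }e\in H\text{ has }e^\top m\le0\text{ and }e^\top x\ge0\text{ for all marks }x .
\end{equation}

\begin{lemma}\label{lem:lp}
Almost surely, \eqref{eq:lp} has a unique solution, with exactly $d-1$ active constraints. Their marks form a basis of $H$, in which $m$ has positive coordinates.
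\end{lemma}

\begin{proof}
The feasible points with $m^\top h\le0$ form a closed set that contains $0$. It is bounded by \eqref{eq:recession}, so a solution exists. On the ball $\|h\|\le R$, only the finitely many constraints in $W_R$ matter. Hence, at any solution, $m$ is a non-negative combination of the active marks.

At most $d-1$ constraints are active at any $h$. Indeed, any $d$ marks satisfy a nontrivial relation $\sum_kc_kx_k=0$, which we choose as a function of the marks. If all were active, then $\sum_kc_kz_k=0$, and this has probability zero.

Next, $m$ is almost surely outside the span of any $q\le d-2$ marks. For $q=0$ this says $m\ne0$. If $m$ is in the span of $q$ marks but not of the first $q-1$, then the last mark lies in the span of $m$ and the first $q-1$. This is a proper subspace of $H$, so the event has probability zero, and the claim follows by induction.

The active marks therefore form a basis and have positive multipliers. By complementary slackness, every other solution satisfies the same $d-1$ equalities, so the solution is unique.
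\end{proof}

The multipliers sum to $m^0$ because every mark has $x^0=1$.

\subsection{Proof of Theorem~\ref{th:limit}}\label{pf:limit}

In the coordinates $(z/\|x\|,x)$, with a point at infinity added for $x$, the sets $W_R$ become compact and Lemma~\ref{lem:poisson} is vague convergence. The quantities $\psi$, $\lambda$, $n/T$, $\hat\theta$, $\hat\rho$, $\hat\sigma$, $m_T$, $Q_T[x/Z]$ and $Q_T[\|x\|/Z]$ converge to constants. By Skorokhod's representation we may assume that all these convergences are almost sure. For almost every $R$, the points of $\Xi_T$ in $W_R$ can then be labeled so that they converge to those of $\Xi$. We fix such an outcome.

Write $w^*=(\theta+h_T/r_T)/\tilde\rho$ with $h_T\in H$. By Theorem~\ref{th:criterion}, $\tilde\rho>0$ eventually and $\tilde\rho\to\rho$. Proposition~\ref{prop:key} and \eqref{eq:kkt} give
\begin{equation}\label{eq:localkkt}
m_T^\top h_T\le0,\qquad z_i+h_T^\top x_i>0,\qquad
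\alpha_i^*=\frac{\tilde\rho\,r_T}{z_i+h_T^\top x_i}.
\end{equation}
If $h_T$ were unbounded, a limit of $h_T/\|h_T\|$ would contradict \eqref{eq:recession}. So $\|h_T\|\le L$ for some $L$. Take a subsequence along which $h_T\to h$. Then $h$ is feasible for \eqref{eq:lp}. Fix $R>2L$ and split the events into three groups.

\emph{Events outside $W_R$.} By \eqref{eq:localkkt}, $|\alpha_i^*-\tilde\rho/Z_i|\le(2L/R)\,\tilde\rho/Z_i$. In particular $\alpha_i^*\le2\tilde\rho\,r_T/R$. The finitely many events in $W_R$ contribute $O(r_T/n)=o(1)$ to $Q_T[\|x\|/Z]$. Hence the events outside $W_R$ contribute $\rho\,Q[x/Z]+O(1/R)+o(1)$ to $\frac1n\sum_i\alpha_i^*x_i$.

\emph{Events in $W_R$ whose limit is inactive at $h$.} There are finitely many of them, and they have $\alpha_i^*=O(r_T)$. They contribute $o(1)$.

\emph{Events whose limit is active at $h$.} Their limits lie in $W_L$, so this group does not depend on $R$. The constant coordinate of \eqref{eq:kkt} shows that $\frac1n\sum_i\alpha_i^*$ is bounded. Along a further subsequence, the ratios $\alpha_i^*/n$ in this group converge to non-negative numbers.

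The left side of \eqref{eq:kkt} tends to $\bar\psi+\sigma_\theta\theta$. Let $T\to\infty$ and then $R\to\infty$. By \eqref{eq:m}, $m$ is the combination of the active marks whose coefficients are the limits of $\alpha_i^*/n$. These are the optimality conditions of \eqref{eq:lp}. By Lemma~\ref{lem:lp}, $h=h_\infty$, the third group has $d-1$ elements, and the coefficients are the multipliers.

These limits do not depend on the subsequence, and all other dual variables are $O(r_T)$. Finally $r_T(\hat\theta-\theta)=h_T+o(1)$. \qed

\subsection{Proof of Corollary~\ref{cor:test}}\label{pf:test}

Let $\Xi'$ be an independent copy of $\Xi$. Almost surely no point of $\Xi'$ satisfies $z+h_\infty^\top x=0$. By Lemma~\ref{lem:poisson} and Theorem~\ref{th:limit}, the probability in question tends to the probability that $h_\infty$ satisfies all the constraints of $\Xi'$.

Lemma~\ref{lem:lp} also applies to $\Xi+\Xi'$. If $h_\infty$ satisfies the constraints of $\Xi'$, it solves the joint program, and the $d-1$ active points of that program all belong to $\Xi$. Conversely, if they all belong to $\Xi$, the optimality conditions show that the joint solution is $h_\infty$. Given $\Xi+\Xi'$, its points belong to $\Xi$ independently with probability $1/2$. The limit is therefore $2^{-(d-1)}$. \qed

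\subsection{Proof of Theorem~\ref{th:sdca}}\label{pf:sdca}

Put $\ell(y)=y-1-\log y$. Since $\nabla D(\alpha^*)=0$,
\begin{equation}\label{eq:gap}
D(\alpha^*)-D(\alpha)=\frac1n\sum_i\ell(\alpha_i/\alpha_i^*)+\frac\lambda2\|w(\alpha)-w^*\|^2 .
\end{equation}
Fix $R>0$ and let $J=\{i:\alpha_i^*\ge r_T/R\}$. By \eqref{eq:localkkt}, the events of $J$ lie in $W_{\tilde\rho R+\|h_T\|}$, so $|J|=O_P(1)$. Theorem~\ref{th:limit} gives $\frac1n\sum_{i\in J}\alpha_i^*\ge m^0-o_P(1)$.

We first show that SDCA brings little mass to $J$. As $\|x_i\|\ge1$, the function $D$ is $1/(\lambda n^2)$-strongly concave in each coordinate. A step of size $\Delta$ thus increases $D$ by at least $\Delta^2/(2\lambda n^2)$. The total increase is at most $G_0$. If $k$ of the first $t$ draws fall in $J$, the Cauchy--Schwarz inequality gives
\[
\frac1n\sum_{i\in J}|\alpha_i^{(t)}-\alpha_i^{(0)}|\le\sqrt{2\lambda kG_0}.
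\]
Given the data, $k$ has mean $t|J|/n$, so $\lambda k=o_P(1)$. Therefore $\frac1n\sum_{i\in J}\alpha_i^{(t)}=o_P(1)$.

The total mass, however, is nearly correct. The constant coordinate of $w(\alpha)$ and \eqref{eq:gap} give $\frac1n|\sum_i(\alpha_i^{(t)}-\alpha_i^*)|\le\sqrt{2\lambda G_0}=o_P(1)$. For each $\eta>0$ there is $C_\eta$ such that $y-1\le\eta+C_\eta\ell(y)$ for all $y>0$. Hence
\[
m^0-o_P(1)\le\frac1n\sum_{i\notin J}(\alpha_i^{(t)}-\alpha_i^*)
\le\frac\eta n\sum_i\alpha_i^*+C_\eta\frac{r_T}R\,G_t .
\]
By \eqref{eq:kkt}, $\frac1n\sum_i\alpha_i^*$ converges to a constant. Choose $\eta$, independently of $R$, so that the first term on the right is eventually at most $m^0/2$. Then $r_TG_t\ge Rm^0/(4C_\eta)$ with probability tending to one. As $R$ is arbitrary, the first claim follows.

Now let $F[Z]>0$. Every nonzero $y\in K^*$ has $y^\top\bar\psi=y^\top m+\rho\,Q[y^\top x/Z]>0$, so $\bar\psi$ is in the interior of $K$. The vectors $Q[f(x)x]$, with $f$ continuous and bounded away from $0$ and $\infty$, form a convex set that is dense in $K$. So $\bar\psi=Q[f(x)x]$ for one such $f$. Put
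\[
\alpha_i^{(0)}=f(x_i)+\frac{v^\top x_i}{\|x_i\|},\qquad
v=Q_T\Big[\frac{xx^\top}{\|x\|}\Big]^{-1}\big(\psi-Q_T[f(x)x]\big)\to0 .
\]
Eventually these coordinates are bounded away from $0$ and $\infty$, and $w(\alpha^{(0)})=0$. So $D(\alpha^{(0)})$ is bounded below. Also $D(\alpha^*)\le1+\log(\frac1n\sum_i\alpha_i^*)$ is bounded above. Hence $G_0=O_P(1)$. \qed

\subsection{Proof of Proposition~\ref{prop:regression}}\label{pf:regression}

Write $\theta=(\theta^0,\theta')$, where $\theta'\ne0$. Integrating over the level sets of $Z$ gives $F[\|x\|^p\one_{0<Z\le\delta}]\le C_p\delta$ for all $p$ and $\delta$. With the bounds on $\varphi$, this gives \eqref{eq:tail} and the integrability in Assumption~\ref{as:ergodic}. The spanning condition holds because $\Omega\cap\{Z>0\}$ is open and non-empty.

Let $\nu$ be the surface measure on $\Omega\cap\{Z=0\}$, weighted by the density and divided by $\|\theta'\|$. The hyperplane meets the open convex set $\Omega$, so it meets $\partial\Omega$ in a set of zero surface measure. By dominated convergence, the left side of \eqref{eq:local} has mean tending to $z\,\nu[f]$. Its variance is $O(r_T/T)\to0$. This proves Assumption~\ref{as:boundary}.

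In case (a), \eqref{eq:barycenter} gives $m=m^0(1,\bar\xi)$, where $\bar\xi$ is the mean of a probability density on $\Omega$. So $\bar\xi\in\Omega\cap\{Z=0\}$, and $m$ is interior.

In case (b), the closed cone generated by $\supp\nu$ is $\{x\in H:x^0\ge0\}$, and the stated inequality says that $m^0>0$. If $\varphi$ is convex, then $\varphi(z)/z$ is non-decreasing and not constant. Its covariance with $Z$ is then positive, which is that inequality. \qed

\subsection{Proof of Theorem~\ref{th:finite}}\label{pf:finite}

Constants depend only on $\varepsilon$. We may assume that $d\log T/T$ is small. We use two standard facts.
\begin{itemize}
\item Two-dimensional marginals of $\xi$ are isotropic and log-concave. Their densities are at most $C_0e^{-c_0\|y\|}$, with universal constants (see \cite{KS}).
\item Consider $T$ independent observations and a class of sets of VC dimension at most $d$. With probability at least $1-1/T$, every set in the class with probability at least $C_0d\log T/T$ contains an observation \cite{BEHW}.
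\end{itemize}

\emph{Step 1: the design has a large density near $m$.}
Write $\theta=(\theta^0,\theta')$ and $s=\|\theta'\|$. Chebyshev's inequality gives $\varepsilon(\theta^0)^2\le s^2$, so $s\ge c$ and $Z$ has a density bounded by $C$. Hence $c\le F[Z_-]\le F[Z_+]\le1$ and $c\le\omega\le1$. By \eqref{eq:barycenter}, $m=m^0(1,\bar\xi)$ with $c\le m^0\le C$ and $\|\bar\xi\|\le C$.

For a unit vector $v$, the variable $V=v^\top(\xi-\bar\xi)$ has a bounded density, $F[V^2]\le C$ and $F[\omega V]=0$. Thus $F[V_+]\ge\frac12F[\omega|V|]\ge c$, and so $F(V>0)\ge c$. Since the density of $V$ is bounded, every half-space whose boundary passes within a small constant distance of $\bar\xi$ has mass at least $c$.

Let $f$ be the density of a two-dimensional marginal, and let $p$ be within that distance of the projection of $\bar\xi$. The convex set $\{f>f(p)\}$ does not contain $p$, so $f\le f(p)$ on an open half-plane with $p$ on its boundary. Hence $c\le4R^2f(p)+2/R^2$ for all $R$, which gives $f(p)\ge c$.

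\emph{Step 2: a wrong direction excludes many events.}
We claim that there is a constant $\eta>0$ such that, for every unit vector $u$,
\begin{equation}\label{eq:margin}
u^\top m\le\eta\|\pi u\|\quad\Longrightarrow\quad
\mathbb P(y_1\ge1,\ u^\top X_1\le0)\ge c\|u-\theta\|^2 .
\end{equation}
Write $u=(u^0,u')$. Choose orthonormal vectors $e_1=\theta'/s$ and $e_2$ whose span contains $u'$, with $e_2^\top u'\ge0$. Put $\zeta_k=e_k^\top(\xi-\bar\xi)$. Then
\[
Z=s\zeta_1,\qquad u^\top x=q_0+q_1\zeta_1+q_2\zeta_2,
\]
with $q_0=u^\top m/m^0$, $|q_1|\le1$ and $q_2\ge0$. By Step 1, $(\zeta_1,\zeta_2)$ has density at least $c$ on a square $[-c_1,c_1]^2$.

The vector $u-(q_1/s)\theta$ represents the function $q_0+q_2\zeta_2$, so $\|\pi u\|\le C(|q_0|+q_2)$. For small $\eta$, the hypothesis of \eqref{eq:margin} then gives $q_0\le C\eta q_2$. Decreasing $\eta$ if needed, we get
\[
q_0+q_2\zeta_2\le-c(|q_0|+q_2)\le-c\|\pi u\|\qquad\text{for }\zeta_2\in[-c_1,-c_1/2].
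\]
So $u^\top x\le0$ for these $\zeta_2$ and $0<\zeta_1\le c\|\pi u\|$. On this rectangle the count is positive with conditional probability $1-e^{-As\zeta_1}\ge c\zeta_1$. The probability in \eqref{eq:margin} is thus at least $c\|\pi u\|^2$.

This proves \eqref{eq:margin} unless $u$ is within a small constant distance of $-\theta$. In that case $q_1\le0$, the rectangle extends to $\zeta_1\le c_1$, and the probability is at least $c$.

\emph{Step 3: concentration of $m_T$.}
Up to an error $O(\sqrt\lambda)$, $m_T$ is a locally Lipschitz function of the averages
\[
\frac1T\sum_ky_k,\qquad\frac1T\sum_kX_k,\qquad\frac1T\sum_{k:y_k>0}\frac{y_kX_k}{\theta^\top X_k}.
\]
At their means this function equals $m$. The means have norm at most $C$, and the first is at least $c$. The first two averages have total variance at most $Cd/T$.

For the third, apply the bound on two-dimensional densities in an orthonormal basis starting with $e_1$. It gives $F[\|x\|^2\one_{0<Z\le\delta}]\le Cd\delta$. With probability at least $1-C/T$, no event has $Z\le1/T$. Restricting the sum to $Z>1/T$ changes its mean by at most $CT^{-1/2}$, and leaves a total variance of at most
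\[
T^{-1}F\big[\|x\|^2(A/Z+A^2)\one_{Z>1/T}\big]\le Cd\log T/T .
\]
By Chebyshev's inequality, if $\lambda\le c$, then $\|m_T-m\|\le\eta$ with probability at least $1-Cd\log T/T$.

On this event, Proposition~\ref{prop:key} gives $\hat\theta^\top m\le(\pi\hat\theta)^\top(m-m_T)\le\eta\|\pi\hat\theta\|$. The sets $\{(x,y):y\ge1,\ u^\top x\le0\}$ have VC dimension at most $d$, and the one with $u=\hat\theta$ contains no observation. With \eqref{eq:margin}, the second standard fact gives $c\|\hat\theta-\theta\|^2\le C_0d\log T/T$. \qed

\subsection{Proof of Theorem~\ref{th:hawkes}}\label{pf:hawkes}

Let $S\subset[0,\infty)^I$ be the support of the law of $g(0)$, and let $e_j$ be the basis vectors of $\R^I$. Between events $g'=-bg$, and an event of node $j$ adds $be_j$ to $g$. Given the past, a period without events has positive probability. If node $j$ has positive intensity, so does a short period with exactly one event, of node $j$. By stationarity, $S$ has two properties.
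\begin{itemize}
\item[(S1)] If $g\in S$ and $0\le s\le1$, then $sg\in S$.
\item[(S2)] If $g\in S$ and $\mu_j+\sum_ka_{jk}g^k>0$, then $g+be_j\in S$.
\end{itemize}
In particular $0\in S$. So every node has a positive mean rate, and infinitely many events in the past.

\emph{The law of $g$ charges no affine hyperplane.}
Let $v\ne0$. Between events, $v^\top g$ is either zero or strictly monotone. So it spends no time at any nonzero level. By the compensation formula, almost surely no event of a node $j$ with $v_j\ne0$ occurs while $v^\top g=-bv_j$. Hence $v^\top g\ne0$ just after every event of such a node, and this persists until the next one. So almost surely $v^\top g(t)\ne0$ for all $t$.

\emph{Proof of (a).}
The moment assumption implies that $\sup_{[0,1]}\|x\|$ has all moments. With the previous paragraph, this gives Assumption~\ref{as:ergodic}.

Between events, $Z'=b(\theta^0-Z)$ with $\theta^0>0$. For $\delta\le\theta^0/2$, each interval between events thus spends time at most $2\delta/(b\theta^0)$ in $\{0<Z\le\delta\}$. If $M$ is the number of events of all nodes in $[0,1]$, then
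\begin{equation}\label{eq:strip}
\frac1\delta\int_0^1|f(x(t))|\one_{0<Z(t)\le\delta}\,dt\le\frac{2(1+M)}{b\theta^0}\sup_{[0,1]}|f(x(t))|.
\end{equation}
Taking $f=\|x\|^3$ gives \eqref{eq:tail} for $\delta\le\theta^0/2$. For larger $\delta$ it follows from the moments.

Since $F$ charges no affine hyperplane in $g$, almost surely $Z\ne0$ at the times $0$ and $1$, and just before and just after each event. So every zero of $Z$ is an upcrossing at speed $b\theta^0$. For bounded continuous $f$, as $\delta\downarrow0$,
\[
\frac1\delta\int_0^1f(x(t))\one_{0<Z(t)\le\delta}\,dt\to L(f)=\frac1{b\theta^0}\sum_{\tau\in(0,1):\,Z(\tau)=0}f(x(\tau))
\]
almost surely, and in $L^1$ by \eqref{eq:strip}. Define $\nu[f]=\E L(f)$. By stationarity, replacing each unit interval in \eqref{eq:local} by its limit makes an error that tends to zero in $L^1$. The ergodic theorem then gives \eqref{eq:local}.

Since $\theta^0>0$, the map $x\mapsto g$ is a linear bijection from $H$ to $\R^I$, and we identify the two spaces. A proper subspace lies in some $\{v^\top g=0\}$ with $v\ne0$. This set is never visited, so it has no $\nu$-mass.

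Finally, let $g\in S$ with $Z(g)<0$. With positive probability the process starts near $g$ and has no event until $Z$ has crossed zero. Hence
\begin{equation}\label{eq:crossing}
g\in S,\ Z(g)<0\quad\Longrightarrow\quad\text{a positive multiple of }g\text{ lies in }\supp\nu .
\end{equation}
In particular $\nu\ne0$, which completes Assumption~\ref{as:boundary}.

\emph{Proof of (b).}
Under our identification, $\{x\in H:x\ge0\}$ is the cone $C=\{g\ge0:\sum_ja_{1j}g^j\le0\}$. It is the orthant cut by one half-space, so it is generated by
\[
e_j\quad(j\in\mathcal I)\qquad\text{and}\qquad e_{jk}=|a_{1j}|e_k+a_{1k}e_j\quad(j\in\mathcal I,\ k\notin\mathcal I).
\]
We show that each generator is a limit of positive multiples of points of $S\cap\{Z<0\}$. Note that $a_{kk}\ge0$ for every $k\notin\mathcal I$, including $k=1$.

Let $j\in\mathcal I\setminus\{1\}$. As $a_{jj}\ge0$, (S1) and (S2) show that $S$ contains the half-line through $e_j$. Far along it $Z<0$. Now let $k\notin\mathcal I$. One of $j,k$ does not inhibit the other. Apply (S2) any number of times to that node, and then any number of times to the other. By (S1) and closedness, $S$ contains the whole quadrant spanned by $e_j$ and $e_k$. For $\eta>0$, large multiples of $e_{jk}+\eta e_j$ lie in this quadrant and have $Z<0$.

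Let $j=1\in\mathcal I$. From a point of $S$ with $Z>0$, apply (S2) to node $1$ until $Z\le0$. The final value of $Z$ is bounded. It is negative unless the initial value of $Z$ lies in a discrete set. Starting from $\eta e_1\in S$, with $\eta$ small and outside a discrete set, we obtain a multiple of $e_1$. For $k\notin\mathcal I$, the points $Le_k+\eta e_1$ with $L\ge0$ and $\eta$ small belong to $S$ by (S1) and (S2). Starting from them and letting $L\to\infty$, we obtain points whose direction tends to that of $e_{1k}$.

So $F(Z<0)>0$. By \eqref{eq:crossing}, the closed cone generated by $\supp\nu$ contains $\{x\in H:x\ge0\}$. By \eqref{eq:barycenter}, all coordinates of $m$ are positive, since $\omega>0$ and $F[g^j]>0$. Therefore $m$ is interior. \qed

\end{document}
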